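\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\tp}{\mathit{top}}
\newcommand{\td}{\tilde d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_2}
\DeclareMathOperator{\cost}{cost}
\renewcommand{\thealgorithm}{\textsc{Farthest}}

\title{Constant Distortion for $k$-Committee Election:\\
A Short Proof via Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric $k$-committee election, $n$ agents rank candidates by distance, and $k$
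candidates must be chosen so that the sum of the $\ell$ largest agent-to-committee
distances is small. Pulyassary and Swamy proved that a small number of distance queries,
counted per agent or in total, suffices for constant distortion. We give a short,
self-contained proof of this theorem.

Each agent receives one random weight, and we run a weighted farthest-first traversal for
$2k+1$ steps. A one-page argument shows that the resulting set of candidates has expected
cost within a constant factor of the optimum. Three implementations of this traversal give
constant expected distortion with $2k+2$ queries per agent, with $O(\log k\log n)$ queries
per agent, and, when the agents are the candidates, with $O(k^2\log\ell)$ queries in total.
The second bound matches the known one, and the other two are improvements.
\end{abstract}

\section{Introduction}
Voters can usually say which of two candidates they prefer more easily than they can say
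by how much. A rule that sees only rankings may therefore choose an outcome that is poor
in terms of the voters' true costs. The \emph{distortion} of the rule~\cite{PR06} is the
worst-case ratio between the cost of its outcome and the optimal cost.

We consider the election of a committee of at most $k$ candidates from a set $A$ by a set
$\C$ of $n$ agents. Agents and candidates lie in an unknown metric space, and each agent
pays its distance to the nearest committee member. The objective is the sum of the $\ell$
largest payments. This is the \emph{$\ell$-centrum} problem, whose extreme cases are
$k$-center ($\ell=1$) and $k$-median ($\ell=n$). Rankings alone do not give constant
distortion for $k$-median once $k\geq2$~\cite{AZ18,CSV22}, so a mechanism may also ask
\emph{value queries}, each of which reveals the distance from one agent to one candidate.
Pulyassary and Swamy~\cite{PS25} showed that few such queries are needed.

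\subsection{Our contributions}
We give a simpler proof of their result, covering all the bounds in~\cite[Table~1]{PS25};
see Table~\ref{results}. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

\begin{theorem}\label{main}
For all $k\geq1$ and $1\leq\ell\leq n$, there are randomized mechanisms for $\ell$-centrum
that have $O(1)$ expected distortion and that, on every run, ask at most
\begin{enumerate}[(a),noitemsep,topsep=0.5ex]
\item $2k+2$ queries per agent, for arbitrary $A$;
\item $O(\log k\log n)$ queries per agent, for arbitrary $A$;
\item $O(k^2\log\ell)$ queries in total, when $A=\C$.
\end{enumerate}
For any $\delta\in(0,1)$, one can obtain $O(1)$ distortion with probability at least
$1-\delta$, the three bounds becoming $O(k\log\frac1\delta)$,
$O\bigl((\log k+\log\frac1\delta)\log n\bigr)$, and $O(k^2\log\ell\log\frac1\delta)$.
All hidden constants are absolute.
\end{theorem}

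\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Queries} & \textbf{Setting} & \textbf{Bound in~\cite{PS25}} & \textbf{This paper}\\
\midrule
Per agent & any $A$ & $\widetilde O\bigl(k\log\min\{\ell,n/\ell\}\bigr)$ & $2k+2$\\
Per agent & any $A$ & $O(\log k\log n)$ & $O(\log k\log n)$\\
Total & $A=\C$ & $O(k^2\log\ell\log^2n)$ & $O(k^2\log\ell)$\\
\bottomrule
\end{tabular}
\caption{Numbers of value queries that suffice for constant distortion.}\label{results}
\end{table}

\paragraph{Technical contributions and overview.}
We keep the two-stage plan of~\cite{PS25}: find a cheap \emph{shortlist} of $O(k)$
candidates, and then select the committee from it. The difficulty lies in the first stage,
for which~\cite{PS25} develops two algorithms. One extends Meyerson's facility-location
algorithm~\cite{Mey01} and has a random-order analysis. The other extends adaptive
sampling~\cite{ADK09}. Its analysis classifies clusters as good or bad and as close or far,
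defines their cores, and ends with a martingale inequality; it is then reworked with
perturbed distances for the total-query bound. Both algorithms must guess a parameter of
the optimal solution.

We replace both by one algorithm that guesses nothing. Agent $j$ gets a weight
$w_j\approx\min\{\ell,k/u_j\}$, where $u_j$ is uniform in $(0,1]$. We repeatedly pick the
agent with the largest weighted distance to the shortlist and add its favorite candidate.
The analysis (Section~\ref{analysis}) has three steps.
\begin{enumerate}[itemsep=0.2ex,topsep=0.5ex]
\item In the optimal solution, the $(k+1)$-th largest weighted distance $\mu$ has
expectation at most $2\,\OPT$.
\item By the pigeonhole principle, after $2k+1$ picks every unpicked agent has weighted
distance $O(\mu)$.
\item An unpicked agent has no influence on the run. So if it ends up far from the
shortlist, it had a proportionately large chance of being picked. There are only $2k+1$
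picks, which bounds the cost.
\end{enumerate}
The argument treats $A\neq\C$ and $A=\C$ alike, and bounds the expected cost directly. A
coarse estimate of $\OPT$ is needed only in part (b), to limit the number of queries. We do
not optimize constants, and ours are larger than those obtained from adaptive sampling
in~\cite{PS25}.

\subsection{Related work}
The closest work is~\cite{PS25}. Its authors later extended adaptive sampling to all
monotone symmetric norms~\cite{PS26}. That paper has a cleaner definition of cores, but
relies on the main sampling lemma of~\cite{PS25}. For $k$-median and $k$-means, much
sharper analyses of adaptive sampling are known; see Kaplan and Naori~\cite{KN26}.
Burkhardt et al.~\cite{BCFRSS24} gave constant-distortion mechanisms with few queries in
total for $k$-center and, with extra centers, for $k$-median. Value queries have also been
studied for committees on a line~\cite{FGP24} and for fair committees~\cite{GGTT25}.

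Several of our ingredients are known. Farthest-first traversal is due to
Gonzalez~\cite{Gon85} and, with weights, to Dyer and Frieze~\cite{DF85}. Andoni et
al.~\cite{ANNRW17} scale coordinates at random to turn a $\topl$ norm into a maximum.
Dividing by uniform variables, and conditioning on all but one of them, is the method of
priority sampling~\cite{DLT07}. Charging a client's cost to its probability of opening a
center goes back to Meyerson~\cite{Mey01}. Our contribution is to combine these ideas into
Theorem~\ref{shortlist}, which we have not seen elsewhere.

Our implementations borrow from~\cite{PS25} the use of Bor\r{u}vka-style merging to
estimate $\OPT$, binary search against geometric thresholds, and the standard passage from
a shortlist to a committee. From~\cite{BCFRSS24} they borrow the use of a center's ranking
to locate its farthest client and to query clients at geometrically spaced ranks. Lazy
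updating of greedy scores is due to Minoux~\cite{Min78}. We prove all of these steps in the
form in which we need them.

\section{Preliminaries}
Let $d$ be the metric on $\C\cup A$; throughout, distinct points may be at distance zero.
A mechanism is given a profile $\sigma$ in which each agent ranks $A$ in nondecreasing
order of distance. For nonempty $S\subseteq A$, let $\tp_S(j)$ be the member of $S$ that
$j$ ranks first, and let $\tp(j)=\tp_A(j)$. One query to $j$ reveals
$d(j,S)=d(j,\tp_S(j))$.

For a nonnegative vector $v$, let $\topl(v)$ be the sum of its $\ell$ largest entries. This
function is monotone and subadditive. Write $\cost(S)=\topl\bigl((d(j,S))_{j\in\C}\bigr)$
and $\OPT=\min_{1\le|S|\leq k}\cost(S)$. A mechanism has expected distortion at most $D$ if
its committee $F$ satisfies $\E[\cost(F)]\leq D\cdot\OPT$ on every instance.

Fix an optimal committee $S^*$, and let $o_j=d(j,S^*)$, so that $o_j\leq\topl(o)=\OPT$.
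Grouping the agents by $\tp_{S^*}(j)$ gives at most $k$ \emph{optimal clusters}. We always
have $d(i,\tp(i))\leq o_i$. Hence, for agents $i,j$ in the same optimal cluster,
\begin{equation}\label{same}
d(i,j)\leq o_i+o_j\qquad\text{and}\qquad d(j,\tp(i))\leq 2o_i+o_j.
\end{equation}
For $x>0$, let $\rd{x}$ be the largest number $2^t\leq x$ with $t\in\mathbb Z$, and let
$\rd{0}=0$. Thus $\rd{x}\leq x\leq2\rd{x}$.

\paragraph{The cardinal subroutine.}
As in~\cite{PS25}, each mechanism ends by running a $\rho$-approximation algorithm $\A$ for
$\ell$-centrum on an explicitly known metric. This takes no queries. Exhaustive search has
$\rho=1$, so Theorem~\ref{main} depends on no outside result. All other steps take
polynomial time. To make this one polynomial too, one can use the randomized
polynomial-time algorithm of~\cite[Theorem~4.1]{BSS18}, which has expected ratio $15$ for
metric $\ell$-centrum with separate sets of clients and facilities. (The best of
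$O(\log\frac1\delta)$ runs has ratio at most $30$ with probability at least $1-\delta$.)

\section{Computing an estimate of $\OPT$}
The following lemma is used only in Section~\ref{lazy}.

\begin{lemma}\label{coarse}
With $O(\log n)$ queries per agent, we can deterministically find a set $S_0$ of at most
$k$ candidates, and its cost $B$, such that $\OPT\leq B\leq4n^2\,\OPT$.
\end{lemma}

\begin{proof}
Start with $U=\C$, and repeat the following round while $|U|>k$. For each $j\in U$, use
$j$'s ranking to find an agent $\nu(j)\in U\setminus\{j\}$ minimizing $d(j,\tp(\nu(j)))$,
and query this distance. Draw the edge $\{j,\nu(j)\}$ for every $j\in U$ except the $k$
agents with the largest answers. Keep in $U$ one agent from each connected component.

At most $k$ components are singletons, so at most $(|U|+k)/2$ agents are kept. Thus
$|U|-k$ at least halves, and there are $O(\log n)$ rounds. At the end, set
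$S_0=\{\tp(i):i\in U\}$, and compute $B$ with one more query per agent.

In each round, all but at most $k$ agents of $U$ share an optimal cluster with another
agent of $U$, and so answer at most $3\,\OPT$ by \eqref{same}. Every edge drawn therefore
has length at most $4\,\OPT$. Each agent $j$ is joined to the final $U$ by a path of fewer
than $n$ such edges, so $d(j,S_0)\leq4n\,\OPT$.
\end{proof}

\section{Constant-factor distortion mechanisms}

\subsection{Finding a shortlist and selecting from it}
All our mechanisms simulate Algorithm~\ref{far}. Ties in line~\ref{pick} are broken by an
ordering of the agents, which may be any function of $\sigma$ and the current set $S$.

\begin{algorithm}[ht]
\caption{\hfill Farthest-first traversal with random weights}\label{far}
\textbf{Input}: a nonempty initial set $S_0\subseteq A$
\begin{algorithmic}[1]
\STATE For each $j\in\C$, draw $u_j\in(0,1]$ uniformly and independently, and set
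$w_j=\rd{\min\{\ell,k/u_j\}}$
\STATE $S\leftarrow S_0$, \ $P\leftarrow\varnothing$
\WHILE{$|P|<\min\{n,2k+1\}$}
\STATE Pick the agent $j\in\C\setminus P$ with the highest \emph{score}
$\rd{w_j\,d(j,S)}$\label{pick}
\STATE Add $j$ to $P$, and add $\tp(j)$ to $S$
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{shortlist}
For every $S_0$, Algorithm~\ref{far} returns a set $S$ with $|S|\leq|S_0|+2k+1$ and
$\E[\cost(S)]\leq161\,\OPT$.
\end{theorem}

The proof is in Section~\ref{analysis}. To select a committee from $S$, rough knowledge of
the distances is enough. In the next lemma, agents and candidates are treated as distinct
points even if $A=\C$.

\begin{lemma}\label{select}
Let $S\subseteq A$ be nonempty, and let $\td$ be a metric such that, for all $j\in\C$ and
$a\in S$,
\begin{enumerate}[(i),noitemsep,topsep=0.5ex]
\item $d(j,a)\leq\td(j,a)+d(j,S)$, and
\item $\td(j,a)\leq2d(j,a)+\OPT/\ell$ whenever $d(j,a)\leq2\,\OPT+d(j,S)$.
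\end{enumerate}
Let $F$ be the output of $\A$ on agents $\C$, candidates $S$, and metric $\td$. Then
$\cost(F)\leq5\rho\,\OPT+(2\rho+1)\cost(S)$.
\end{lemma}

\begin{proof}
Map each $c\in S^*$ to a nearest point $\pi(c)\in S$. For an agent $j$ with
$c=\tp_{S^*}(j)$, we have $d(j,\pi(c))\leq o_j+d(c,S)\leq2o_j+d(j,S)$. So (ii) gives
$\td(j,\pi(c))\leq4o_j+2d(j,S)+\OPT/\ell$. The committee $\pi(S^*)$ thus has $\td$-cost at
most $5\,\OPT+2\cost(S)$, and $F$ has $\td$-cost at most $\rho$ times this. By (i),
$\cost(F)$ exceeds the $\td$-cost of $F$ by at most $\cost(S)$.
\end{proof}

For the in-expectation part of Theorem~\ref{main}, it remains to simulate
Algorithm~\ref{far} and to construct $\td$ within each query budget.

\subsection{Direct implementation: $2k+2$ per-agent queries}
Let $S_0$ consist of one arbitrary candidate. Ask every agent for its distance to this
candidate, and to each candidate that later enters $S$. This takes at most $2k+2$ queries
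per agent, reveals all scores, and lets us use $\td=d$ in Lemma~\ref{select}. This proves
Theorem~\ref{main}(a).

\subsection{Lazy implementation: $O(\log k\log n)$ per-agent queries}\label{lazy}
Take $S_0$ and $B$ from Lemma~\ref{coarse}. If $B=0$, elect $S_0$. Otherwise let
$\theta=B/(8n^3)$, so that $0<\theta\leq\OPT/(2n)$.

\paragraph{Simulating the traversal.}
For each unpicked agent, keep a \emph{record} of its score when it was last queried.
Records start as the scores for $S_0$, which are at most $\ell B$. Scores never increase,
so each record is an upper bound on the current score. Repeatedly take the agent $j$ with
the highest record, breaking ties as the algorithm does. If this record is below $\theta$,
stop early. Otherwise query $d(j,S)$. If $j$'s score equals its record, then $j$ is the
algorithm's next pick, and we pick it. If not, we update the record, which at least halves
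it. Each agent is therefore queried $O(\log(\ell B/\theta))=O(\log n)$ times.

If we stop early, each picked agent has $d(j,S)\leq o_j$, and each unpicked agent has
$d(j,S)\leq2\theta\leq\OPT/n$ because $w_j\geq1$. In that case $\cost(S)\leq2\,\OPT$.
Otherwise $S$ is the output of Algorithm~\ref{far}. Hence $\E[\cost(S)]\leq163\,\OPT$.

\paragraph{Constructing $\td$.}
Consider the $O(\log n)$ thresholds $\theta,2\theta,4\theta,\ldots$, ending with the first
that is at least $3B$. For each agent $j$ and each threshold, binary search in $j$'s
ranking of $S$ finds the members of $S$ within that distance of $j$. Since $|S|\leq3k+1$,
this takes $O(\log k\log n)$ queries per agent. In the complete bipartite graph between
$\C$ and $S$, let the length of edge $ja$ be the least threshold that is at least $d(j,a)$.
If there is none, use $\max_{b\in S}d(j,b)$, which takes one more query to $j$. Let $\td$
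be the shortest-path metric of this graph.

No edge is shorter than the true distance, so $\td\geq d$, which gives (i). For (ii),
$S\supseteq S_0$ implies $2\,\OPT+d(j,S)\leq3B$, and $d(j,a)\leq3B$ implies
$\td(j,a)\leq\max\{\theta,2d(j,a)\}$. This proves Theorem~\ref{main}(b).

\subsection{Grouped implementation: $O(k^2\log\ell)$ total queries}
Suppose that $A=\C$, so that every candidate ranks the agents. Let $S_0$ consist of one
arbitrary candidate. In each step, group the unpicked agents by the pair $(\tp_S(j),w_j)$.
The weights are powers of two in $[1,\ell]$, so there are $O(k\log\ell)$ groups.

Use a tie-breaking order in which, for each $a\in S$, the agents with $\tp_S(j)=a$ appear
in the reverse of $a$'s ranking. In a group $(a,w)$, the member that $a$ ranks last then
has the highest score and wins all ties within the group. Querying this member of each
group identifies the next pick. The whole traversal takes $O(k^2\log\ell)$ queries.

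Finally, query the $O(k^2)$ distances within $S$, and set $\td(j,a)=d(\tp_S(j),a)$. This is
the metric obtained by moving every agent to its favorite member of $S$. Conditions (i)
and (ii) hold because $|\td(j,a)-d(j,a)|\leq d(j,S)\leq d(j,a)$. This proves
Theorem~\ref{main}(c).

\subsection{Analysis of Algorithm~\ref{far}: Proof of Theorem~\ref{shortlist}}
\label{analysis}
The size bound is immediate. Every picked agent $j$ ends with $d(j,S)\leq o_j$, so we may
assume that $n>2k+1$. Let $\mu$ be the $(k+1)$-th largest of the numbers $w_io_i$,
$i\in\C$.

\begin{lemma}\label{mu}
$\E[\mu]\leq2\,\OPT$.
\end{lemma}

\begin{proof}
Let $z>\OPT$. The event $w_io_i>z$ requires both $o_i>\OPT/\ell$ and $u_i<ko_i/z$. Fewer
than $\ell$ agents have $o_i>\OPT/\ell$, so their values $o_i$ sum to at most $\OPT$. The
probabilities of these independent events therefore sum to at most $k\,\OPT/z$, and the
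expected number of ordered pairs of distinct events that both occur is at most
$(k\,\OPT/z)^2$. If $\mu>z$, there are at least $k(k+1)$ such pairs. By Markov's
inequality, $\Pr[\mu>z]\leq(\OPT/z)^2$. Hence
$\E[\mu]\leq\OPT+\int_{\OPT}^\infty(\OPT/z)^2\,dz=2\,\OPT$.
\end{proof}

\begin{lemma}\label{pair}
Suppose that agents $i$ and $j$ lie in the same optimal cluster, that $i$ is picked before
$j$, and that $w_io_i,\,w_jo_j\leq z$. Then the score of $j$ when it is picked is at most
$5z$.
\end{lemma}

\begin{proof}
Let $T$ be the shortlist just before $i$ is picked. If $w_j\leq2w_i$, then \eqref{same}
gives $w_jd(j,\tp(i))\leq4w_io_i+w_jo_j\leq5z$. Otherwise $w_j\geq4w_i$, as the weights are
powers of two. The score of $i$ for $T$ was at least that of $j$, so
\[
w_jd(j,T)\leq2w_id(i,T)\leq2w_i\bigl(o_i+o_j+d(j,T)\bigr)
\leq2z+\tfrac12z+\tfrac12w_jd(j,T),
\]
which gives $w_jd(j,T)\leq5z$. The claim follows in both cases, since the shortlist
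contains $T\cup\{\tp(i)\}$ when $j$ is picked.
\end{proof}

From now on, $S$ and $P$ denote the final sets. For an agent $j$, write
$u_{-j}=(u_i)_{i\neq j}$. Let $p_j=\Pr[j\in P\mid u_{-j}]$, and let $\mu_j$ be the
$(k+1)$-th largest of the numbers $w_io_i$ with $i\neq j$. Both are functions of $u_{-j}$,
and $\mu_j\leq\mu$.

\begin{lemma}\label{loo}
If $j\notin P$, then $d(j,S)\leq20\mu_j\bigl(\frac1\ell+\frac{p_j}k\bigr)$.
\end{lemma}

\begin{proof}
Fix $u_{-j}$, and let $I\subseteq(0,1]$ be the nonempty set of values of $u_j$ for which
$j\notin P$. Every $u_j\in I$ gives the same sequence of picks, namely the one obtained by
barring $j$ from line~\ref{pick}. In particular, $S$ is the same for all $u_j\in I$.

Of the $2k+1$ agents in this sequence, at most $k$ have $w_io_i>\mu_j$. Two of the others
share an optimal cluster. By Lemma~\ref{pair}, there is a step in which the highest score
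is at most $5\mu_j$. Agent $j$ was available in that step, and its score never increases,
so $\rd{w_jd(j,S)}\leq5\mu_j$. Undoing the two roundings gives
$\min\{\ell,k/u_j\}\cdot d(j,S)\leq20\mu_j$. Thus
\[
d(j,S)\leq20\mu_j\Bigl(\frac1\ell+\frac{u_j}k\Bigr)\qquad\text{for every }u_j\in I.
\]
Now take the infimum over $I$. We have $\inf I\leq p_j$, because $j$ is picked whenever
$u_j<\inf I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{shortlist}]
Consider the $\ell$ agents farthest from $S$. Those in $P$ pay at most $\OPT$ together.
Applying Lemma~\ref{loo} to the others gives
\[
\cost(S)\leq\OPT+20\mu+\frac{20}k\sum_{j\in\C}\mu_jp_j.
\]
Since $\mu_j$ is a function of $u_{-j}$,
\[
\sum_{j\in\C}\E[\mu_jp_j]=\sum_{j\in\C}\E\bigl[\mu_j\mathbf 1_{j\in P}\bigr]
\leq\E\bigl[\mu\,|P|\bigr]\leq3k\,\E[\mu].
\]
By Lemma~\ref{mu}, $\E[\cost(S)]\leq\OPT+80\,\E[\mu]\leq161\,\OPT$.
\end{proof}

\section{Obtaining high-probability guarantees}
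Compute $\lceil\log_2(1/\delta)\rceil$ shortlists independently. By Markov's inequality,
one of them costs at most $326\,\OPT$ with probability at least $1-\delta$. We estimate the
cost of each within a factor of $2$, keep the one with the least estimate, and construct
$\td$ for that one only. Lemma~\ref{select} then gives $O(1)$ distortion with probability
at least $1-\delta$.

In cases (a) and (b), one query per agent gives $\cost(S)$ exactly. In case (c), for each
$a\in S$, the ranking of $a$ sorts the agents with $\tp_S(j)=a$ by their distances
$x_1\geq x_2\geq\cdots$ to $a$. Discard the entries after the $\ell$-th in each list, which
does not change the $\topl$ value of the combined lists. Replace each remaining $x_p$ by
$x_{\rd{p}}$. The new entries can be learned with $O(k\log\ell)$ queries in total. We have
$x_p\leq x_{\rd{p}}\leq x_{\lceil p/2\rceil}$, and the map $p\mapsto\lceil p/2\rceil$ is at
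most two-to-one. So the $\topl$ value of the new entries lies between $\cost(S)$ and
$2\cost(S)$.

Each repetition thus takes $O(k)$ queries per agent in case (a), $O(\log n)$ per agent in
case (b), and $O(k^2\log\ell)$ in total in case (c). Adding the queries for one
construction of $\td$ completes the proof of Theorem~\ref{main}.\qed

\section{Conclusions}
With random weights, the greedy algorithm for $k$-center becomes a bicriteria algorithm for
every $\topl$ objective. Each step only has to locate a maximum, and rankings make this
cheap under both measures of query complexity. Two questions remain. Can the per-agent
bound be made polylogarithmic in $k$ and independent of $n$? And can the factor $\log\ell$
be removed from the total bound?

\end{document}
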